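# Sharp error bounds independent of the sample size for shape-constrained convex regression problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares estimator of a convex function from $n$ observations in $\mathbb R^d$ is defined by $n(n-1)$ linear inequalities. Large-scale solvers stop when the root mean square violation $\varepsilon$ of these inequalities is small. This paper determines what such a test can guarantee uniformly in $n$. If the design points and the fitted slopes lie in the unit ball and no violation exceeds one, then the fitted values are within $9\varepsilon^{4/(d+4)}$ of a feasible fit in the normalized $\ell_{1+d/4}$ norm. This is optimal up to a factor of $36$ in every dimension. Under the same assumptions and a moment bound on the residuals, an exact solution of a reduced problem in a constraint generation method is within $O(\varepsilon^{2/(d+4)})$ of the estimator. We construct responses on regular grids that attain this order for $n^{-1/2-2/d}\lesssim\varepsilon\lesssim1$. We also consider the augmented Lagrangian method with bounded data, a bounded shape constraint kept in exactly solved subproblems, and a sufficiently small proximal term. When its penalty parameters sum to $T$, with $n^{-1}\lesssim T\lesssim n^{2/d}$, the worst-case error of its averaged iterate has order $(nT)^{-1/(d+2)}$.

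## 1 Introduction

Convex regression fits a convex function to data without assuming a parametric form. It is used to estimate production functions, option prices and value functions, often together with monotonicity or Lipschitz restrictions. Given observations $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, the least squares estimator is obtained from the problem [8, 13]

$$
\min_{\theta\in\mathbb R^n,\ \xi_1,\dots,\xi_n\in\mathcal D}\Big\{\tfrac12\|\theta-Y\|^2\ \Big|\ s_{ij}:=\theta_i-\theta_j-\langle\xi_j,X_i-X_j\rangle\ge0,\ \ 1\le i,j\le n\Big\}.\tag{P}
$$

Here $\mathcal D\subset\mathbb R^d$ is a nonempty convex set, either polyhedral or compact, which encodes the shape constraint. We write $\Theta$ for the closed convex set of feasible vectors $\theta$, and $\hat\theta$ for the optimal one.

Lin, Sun and Toh [8] solve (P) with up to $n=10^5$ observations by combining a proximal augmented Lagrangian method (`proxALM`) with constraint generation. Their linear convergence rate rests on a Lipschitz error bound for the Karush–Kuhn–Tucker (KKT) system. For polyhedral $\mathcal D$ this bound follows from the theory of Hoffman [6] and Robinson [11], with a constant that depends on the instance. Their constraint generation method stops when a relative KKT residual is small. They also report the duality gap and, following [2, 9], the quantities

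$$
\varepsilon=\Big(\frac1{n^2}\sum_{i,j}(-s_{ij})_+^2\Big)^{1/2},\qquad \eta=\max_{i,j}\,(-s_{ij})_+ .
$$

If the reduced problems are solved exactly, the relative KKT residual is $\varepsilon$ up to a normalizing factor.

It is natural to ask how close to the estimator such a stopping rule leaves us. The obvious repair replaces $\theta_i$ by $g_i=\max_j\{\theta_j+\langle\xi_j,X_i-X_j\rangle\}$. It gives a vector $g\in\Theta$ with

$$
n^{-1/2}\|\theta-g\|\le\sqrt n\,\varepsilon. \tag{1}
$$

For a fixed tolerance, (1) loses all content as $n$ grows. The difficulty is that $\varepsilon$ averages over all pairs, while a failure of convexity may be visible only to a small fraction of them.

We are not aware of an earlier error bound for (P) in terms of $\varepsilon$ that is uniform in the sample size and the design. The closest work on convex regression is that of Senapati and Blanchet [14]. They keep only nearest-neighbor constraints, control the omitted ones under a random design, and obtain statistical risk bounds. The closest analytic result is due to Eckstein and Nutz [4], who obtain the exponent $2/(d+2)$ for the value of quadratically regularized optimal transport, using Minty's change of variables [10]. The $\ell_1$ case of our Theorem 1 is close to a dual form of their estimate. The endpoint norm requires treating all scales of violation together, and the lower bounds for the fitted values require separate constructions.

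The main results are as follows.

1. For bounded design points, slopes and violations, the worst-case distance from $\theta$ to $\Theta$ in the normalized $\ell_p$ norm has order $\varepsilon^{\min\{1/p,\,4/(d+4)\}}$. The constants in the upper and lower bounds depend on none of $n$, $d$ and $p$ (Theorem 1 and Proposition 1).
2. If in addition the residuals have a bounded moment of order $1+4/d$, then exact solutions of reduced problems are within $O(\varepsilon^{2/(d+4)})$ of $\hat\theta$. The exponent cannot be improved, even on a regular grid and with stationarity and complementarity holding exactly (Theorems 2 and 3).
3. For bounded data and bounded $\mathcal D$, we find the worst-case rate of the averaged `proxALM` iterates. This assumes exact subproblems that retain the shape constraint, a small proximal term, and a total penalty between the orders $1/n$ and $n^{2/d}$. The lower bound holds for every penalty schedule (Theorem 4).

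Section 2 treats the distance to feasibility. Section 3 studies constraint generation, and Section 4 studies the `proxALM`. Section 5 lists some remaining questions.

**Notation.** The Euclidean and Frobenius norms are denoted by $\|\cdot\|$. For $a\in\mathbb R^n$ we put $|a|_p=(n^{-1}\sum_i|a_i|^p)^{1/p}$, and $\operatorname{dist}_p$ is the corresponding distance. Let $F(\theta)=\frac12|\theta-Y|_2^2$ and $q(x)=\frac12\|x\|^2$. For $z=(\theta,\xi)$ we write $s(z)=A\theta+B\xi$ for the array $(s_{ij})$, as in [8], and $\varepsilon(z)$ for its root mean square violation. For $u\in\mathbb R^{n\times n}$,

$$
(A^Tu)_i=\sum_j(u_{ij}-u_{ji}),\qquad (B^Tu)_j=\sum_iu_{ij}(X_j-X_i).
$$

Design points may be repeated. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences.

## 2 An error bound for the convexity constraints

In this section we repair an approximately feasible point and show that the cost of the repair is optimal. We use the normalization

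$$
\|X_i\|\le1,\qquad \xi_i\in\mathcal D,\qquad\|\xi_i\|\le1,\qquad i=1,\dots,n.\tag{2}
$$

If instead $\|X_i\|\le R$ and $\|\xi_i\|\le L$, the results apply to $X_i/R$, $\xi_i/L$ and $\theta/(RL)$. Only the slopes of the given point need to be bounded, so $\mathcal D=\mathbb R^d$ is allowed.

### 2.1 The upper bound

Define $\Phi(t)=t\min\{t,1\}^{d/4}$ for $t\ge0$.

**Theorem 1.** *Suppose that (2) holds. Then there is $g\in\Theta$ such that $\max_i|\theta_i-g_i|\le\eta$ and*

$$
\frac1n\sum_{i=1}^n\Phi(|\theta_i-g_i|)\le2\cdot3^{d/2}\,\varepsilon .
$$

*In particular,*

$$
\operatorname{dist}_1(\theta,\Theta)\le9\,\varepsilon^{4/(d+4)}+2\cdot3^{d/2}\varepsilon.\tag{3}
$$

*If also $\eta\le1$, then for every $1\le p<\infty$,*

$$
\operatorname{dist}_p(\theta,\Theta)\le9\,\varepsilon^{\min\{1/p,\ 4/(d+4)\}}.\tag{4}
$$

We bound the cost of the repair by the weight of a matching of violated constraints. This idea is familiar from property testing; see [1]. The main step is the next lemma, which shows that a heavy matching forces many further violations.

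**Lemma 1.** *Let $x_1,\dots,x_n,y_1,\dots,y_n$ lie in the unit ball of $\mathbb R^d$. Let $w_{ij}=\langle x_i,y_j\rangle-a_i-b_j$, where $a,b\in\mathbb R^n$. Then for every permutation $\pi$,*

$$
\sum_{i=1}^n\Phi\big((w_{i\pi(i)})_+\big)\le2\cdot3^{d/2}\,\|w_+\|.
$$

*Proof.* After relabeling the pairs $(y_j,b_j)$, we may assume that $\pi$ is the identity. We consider only indices with $w_i:=w_{ii}>0$. Let $Q_i$ be the ball of radius $r_i=\min\{\sqrt{w_i},1\}$ centered at the Minty variable $p_i=x_i+y_i$.

Suppose that $Q_i\cap Q_k\ne\emptyset$, where $i=k$ is allowed. Then $\|p_i-p_k\|^2\le2(w_i+w_k)$. Since $\langle x,y\rangle\le\frac14\|x+y\|^2$ for all vectors $x,y$, we have

$$
w_{ik}+w_{ki}=w_i+w_k-\langle x_i-x_k,y_i-y_k\rangle\ge\tfrac12(w_i+w_k).
$$

It follows that $w_iw_k\le2(w_{ik})_+^2+2(w_{ki})_+^2$.

Normalize Lebesgue measure so that the unit ball has volume one, and set

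$$
f=\sum_iw_i\,r_i^{-d/2}\,\mathbf 1_{Q_i}.
$$

Then $\int f=\sum_i\Phi(w_i)$. The volume of $Q_i\cap Q_k$ is at most $(r_ir_k)^{d/2}$, so

$$
\int f^2\le\sum_{i,k:\ Q_i\cap Q_k\ne\emptyset}w_iw_k\le4\|w_+\|^2 .
$$

The function $f$ is supported in the ball of radius $3$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 1.* Egerváry's theorem [5] states that for a nonnegative square matrix $(m_{ij})$,

$$
\max_\pi\sum_im_{i\pi(i)}=\min\Big\{\sum_ia_i+\sum_jb_j\ \Big|\ a,b\ge0,\ \ a_i+b_j\ge m_{ij}\text{ for all }i,j\Big\}.
$$

No entry of a minimizer exceeds $\max m_{ij}$. The matrix $w=-s$ has the form required in Lemma 1, with $x_i=X_i$ and $y_j=\xi_j$. Take $m_{ij}=\Phi((w_{ij})_+)$. As $\Phi$ is an increasing bijection of $[0,\infty)$, we obtain numbers $\alpha_i,\beta_j\in[0,\eta]$ with

$$
\Phi(\alpha_i)+\Phi(\beta_j)\ge\Phi((w_{ij})_+),\qquad\sum_i\big(\Phi(\alpha_i)+\Phi(\beta_i)\big)\le2\cdot3^{d/2}n\varepsilon .
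$$

Since $\Phi(t)/t$ is nondecreasing, $\Phi$ is superadditive. Hence $\alpha_i+\beta_j\ge w_{ij}$. Define

$$
\psi(x)=\max_j\{\theta_j-\beta_j+\langle\xi_j,x-X_j\rangle\},\qquad g_i=\psi(X_i).
$$

The function $\psi$ is convex and has a subgradient in $\mathcal D$ at every point, so $g\in\Theta$. Moreover, $g_i-\theta_i=\max_j(w_{ij}-\beta_j)$ lies in $[-\beta_i,\alpha_i]$, because $w_{ii}=0$. This proves the first assertion.

Let $p_0=1+d/4$, and note that $2\cdot3^{d/2}\le9^{p_0}$. Treating the entries with $|\theta_i-g_i|\le1$ separately from the others gives (3). If $\eta\le1$, then $|\theta-g|_p^p\le9^{p_0}\varepsilon$ for all $p\ge p_0$, while $|\theta-g|_p\le|\theta-g|_{p_0}$ for $p\le p_0$. This gives (4). ∎

### 2.2 Optimality of the bound

Our examples are perturbations of a quadratic. If $\theta_i=q(X_i)+a_i$ with $0\le a_i\le r^2/2$, and $\xi_i=X_i$, then

$$
s_{ij}=\tfrac12\|X_i-X_j\|^2+a_i-a_j.\tag{5}
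$$

Only pairs at distance less than $r$ can be violated, each by at most $r^2/2$.

**Proposition 1.** *Let $\mathcal D$ contain the unit ball. For every $d\ge1$, $1\le p<\infty$ and $0<\delta\le1$, there are a design and a point $(\theta,\xi)$ satisfying (2), with $\eta\le1$ and $\varepsilon\le\delta$, such that*

$$
\operatorname{dist}_p(\theta,\Theta)\ge\tfrac14\,\delta^{\min\{1/p,\ 4/(d+4)\}}.
$$

*Proof.* Let $r=\delta^{2/(d+4)}$. A maximal $r$-separated subset of the unit ball has $N\ge r^{-d}$ points. Place two observations at each of them, one with $a_i=0$ and one with $a_i=r^2/2$. By (5), exactly $N$ constraints are violated, and $\varepsilon=r^2/(4\sqrt N)\le\delta$. A feasible vector takes equal values at equal design points. Thus $\operatorname{dist}_p\ge\operatorname{dist}_1\ge r^2/4$.

For the other exponent, let $n=\max\{2,\lceil1/\delta\rceil\}\le2/\delta$. Place two observations at the origin, with $a_i=0$ and $a_i=1/2$. Place the others at one unit vector, with $a_i=0$. Then $\varepsilon=1/(2n)\le\delta$ and $\operatorname{dist}_p\ge\frac14(2/n)^{1/p}\ge\frac14\delta^{1/p}$. ∎

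**Remark 1.** The exponent $4/(d+4)$ also occurs for random designs. Let $\mathcal D$ be the unit ball and let the $X_i$ be independent and uniform on it. Choose the $a_i$ independently and uniformly from $\{0,r^2/2\}$, where $r\le1$. Then (5) gives $\mathbb E\varepsilon^2\le r^{d+4}/4$.

Given the design and a fixed vector $g$, Hoeffding's inequality gives $|\theta-g|_1\ge r^2/8$ with probability at least $1-e^{-n/8}$. The convex $1$-Lipschitz functions on the ball that are bounded by $4$ have a uniform $t$-net of size $\exp(Ct^{-d/2})$ [3]. Every other $1$-Lipschitz function is at distance at least one from $\theta$. A union bound with $t=r^2/16$ shows that $\operatorname{dist}_1(\theta,\Theta)\ge r^2/16$ with probability at least $1-e^{-n/16}$, once $n\ge Cr^{-d}$.

**Remark 2.** For $d\ge2$, no bound uniform in $n$ holds without control of the slopes. Take $N$ distinct points on the unit sphere, each observed twice with fitted values $0$ and $1$. Put $\xi_i=LX_i$ with $L$ large. Then $\varepsilon=1/(2\sqrt N)$, whereas $\operatorname{dist}_1(\theta,\Theta)\ge1/2$.

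## 3 Accuracy of the constraint generation method

For a set $I$ of index pairs, let $(\mathrm P_I)$ be the reduced problem that keeps only the inequalities $s_{ij}\ge0$ with $(i,j)\in I$. A feasible point of $(\mathrm P_I)$ is optimal if there is $u$ such that

$$
\theta-Y=A^Tu,\qquad B^Tu=0,\qquad u\ge0,\qquad\operatorname{supp}u\subset\{(i,j)\in I\mid s_{ij}=0\}.\tag{6}
$$

These are the KKT conditions with multiplier $v=0$ for the shape constraint. The method of [8] enlarges $I$ until the quantity

$$
R_{\rm KKT}=\max\Big\{\tfrac{\|\theta-Y-A^Tu\|}{1+\|Y\|+\|\theta\|+\|u\|},\ \tfrac{\|B^Tu+v\|}{1+\|u\|+\|v\|},\ \tfrac{\|\xi-\Pi_{\mathcal D^n}(\xi-v)\|}{1+\|\xi\|+\|v\|},\ \tfrac{\|\min(s,u)\|}{1+\|A\theta\|+\|B\xi\|+\|u\|}\Big\}
$$

falls below a tolerance. Here $\Pi$ denotes projection and the minimum is entrywise. We note that $\|A\theta\|=\sqrt2\,n\operatorname{sd}(\theta)$, where $\operatorname{sd}(\theta)$ is the $|\cdot|_2$ distance from $\theta$ to the constant vectors.

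### 3.1 An error bound for the estimator

**Theorem 2.** *Suppose that (2) holds, $\eta\le1$ and $F(\theta)\le F(\hat\theta)+\Delta$. Then*

$$
|\theta-\hat\theta|_2^2\le2\Delta+18\,|Y-\hat\theta|_{1+4/d}\ \varepsilon^{4/(d+4)}.
$$

*If $(\theta,\xi)$ solves a reduced problem, one may take $\Delta=0$.*

*Proof.* For every $g\in\Theta$ we have $\langle\hat\theta-Y,g-\hat\theta\rangle\ge0$. Expanding $F$ at $\hat\theta$ therefore gives, for every $\theta\in\mathbb R^n$,

$$
\tfrac12|\theta-\hat\theta|_2^2\le F(\theta)-F(\hat\theta)+\tfrac1n\langle Y-\hat\theta,\theta-g\rangle.\tag{7}
$$

Apply Hölder's inequality with the conjugate exponents $1+4/d$ and $1+d/4$, and then (4). The last assertion holds because $(\mathrm P_I)$ is a relaxation of (P). ∎

For an inexact solution, $\Delta$ can be taken to be $1/n$ times the duality gap with any dual feasible point. The moment in Theorem 2 can often be bounded without knowing $\hat\theta$. If $d\ge4$, it is at most $|Y-g|_2$ for any $g\in\Theta$. If $\mathcal D$ lies in the unit ball, it exceeds the corresponding centered moment of $Y$ by at most $2$. Indeed, $\hat\theta$ has the same mean as $Y$, and its entries then differ by at most $2$.

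### 3.2 A matching lower bound on regular grids

Passing from Theorem 1 to Theorem 2 halves the exponent. One might hope to avoid this loss by using exact stationarity and complementarity. The next theorem shows that this is impossible.

For even $m$, let $G_m=\{0,1/m,\dots,1\}^d$, $\tau=1/m$ and $n=(m+1)^d$.

**Theorem 3.** *Let the design be $G_m$, and let $\mathcal D\supset[0,1]^d$. Suppose that $Cn^{-1/2-2/d}\le\delta\le c$. Then there are responses with $|Y_i|\le C$ and $|Y_i-\hat\theta_i|\le1$, a set $I$ with $|I|\le n$, and a solution $(\theta,\xi)$ of $(\mathrm P_I)$ with a multiplier $u$ satisfying (6), such that $\xi_i\in[0,1]^d$, $\eta\le1$, and*

$$
\varepsilon\le\delta,\qquad R_{\rm KKT}\le\delta,\qquad|\theta-\hat\theta|_2\ge c\,\delta^{2/(d+4)}.
$$

*The same point remains optimal if $I$ is enlarged by all the constraints that it satisfies.*

The assumption on $\mathcal D$ covers unconstrained and nondecreasing convex regression, as well as sufficiently large box and Lipschitz constraints.

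We first describe the multipliers used here and in Section 4. Call $x\in\tau\mathbb Z^d$ *odd* or *even* according to the parity of $x_1/\tau$. Let $y$ be odd, and let $\chi$ be a function on $G_m$ such that $x\pm y\in G_m$ whenever $x$ is odd and $\chi(x)\ne0$. Define

$$
u[\chi,y]_{ij}=\begin{cases}\chi(X_j)&\text{if $X_j$ is odd and $X_i=X_j\pm y$,}\\0&\text{otherwise.}\end{cases}
$$

With $\chi$ taken to be zero outside the cube, we have

$$
B^Tu[\chi,y]=0,\qquad\big(A^Tu[\chi,y]\big)(x)=\begin{cases}-2\chi(x)&x\text{ odd},\\ \chi(x+y)+\chi(x-y)&x\text{ even}.\end{cases}\tag{8}
$$

For $r\ge\tau$, at most $(3r)^dn$ grid points lie within distance $r$ of a given one. Hence a point of the form (5) satisfies

$$
\varepsilon\le Cr^{2+d/2}.\tag{9}
$$

The idea of the construction is as follows. The responses oscillate between odd and even points, with an amplitude that varies at scale $\sqrt r$. The estimator absorbs this oscillation through constraints of length $\tau$. The reduced solution absorbs it through constraints of length $r$. The two fits differ by about $r^2$ times the second derivative of the amplitude, and this product has order $r$.

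*Proof of Theorem 3.* Let $r\ge3\tau$ be an odd multiple of $\tau$, smaller than a constant $r_0$. Choose a multiple $M$ of $4$ with $\frac12\le M\sqrt r\le1$. Define

$$
b(t)=\sin(\pi Mt)\,\mathbf 1_{[1/4,3/4]}(t),\qquad\zeta=\gamma b^4.
$$

We first choose the constant $\gamma>0$ small, and then $r_0$ small. The function $b$ is $\pi M$-Lipschitz. The function $\zeta$ has a Lipschitz third derivative, and

$$
\zeta''=\gamma\pi^2M^2(12b^2-16b^4),\qquad|\zeta''''|\le C\gamma M^4\ \text{ a.e.}\tag{10}
$$

Write $E_\rho f(t)=f(t+\rho)+f(t-\rho)$. These operators commute. Set

$$
\kappa=\frac{r^2-\tau^2}4,\qquad\varphi=(E_\tau-E_r)\zeta,\qquad\chi=\zeta+\tfrac14E_\tau^2\zeta,\qquad\hat\chi=\chi+\frac\kappa2-\tfrac14E_\tau\varphi .
$$

The functions $\varphi$, $E_\tau\varphi$ and $\chi$ vanish outside $[\frac14-2r,\frac34+2r]$. We regard functions of $t$ as functions of $x$ through $t=x_1$.

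*The reduced solution.* Put $\xi_i=X_i$ and $\theta=q+a$. Here $a=r^2/2$ at odd points, $a=\kappa/2$ when $t\in\{0,1\}$, and $a=0$ at the other even points. Define

$$
u=u[\chi,re_1],\qquad Y=\theta-A^Tu,\qquad I=\operatorname{supp}u,
$$

where $e_1$ is the first coordinate vector. By (5), all constraints in $I$ are tight. Thus (6) holds for $I$, and for every larger set of satisfied constraints. At most half of the grid points are odd, so $|I|\le n$.

The first three terms of $R_{\rm KKT}$ vanish, and the numerator of the fourth is $n\varepsilon$. Since $\operatorname{sd}(\theta)\ge c$, (9) gives

$$
\max\{\varepsilon,R_{\rm KKT}\}\le Cr^{2+d/2}.\tag{11}
$$

*The estimator.* By (10), $|\varphi''|\le C\gamma r^2M^4\le\frac12$. Hence $t^2/2+\kappa+\varphi(t)$ is convex. Its derivative on $[0,1]$ lies in $[0,1]$, since $\varphi$ vanishes near the endpoints. Let $\psi$ be its piecewise linear interpolant at the even multiples of $\tau$, and put

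$$
\theta^*(x)=\psi(x_1)+\tfrac12\sum_{l=2}^dx_l^2,\qquad\hat u=u[\hat\chi,\tau e_1].
$$

The vector $\theta^*$ is feasible for (P), with slopes in $[0,1]^d$. All constraints in the support of $\hat u$ are tight at this point.

We next check that $\hat u\ge0$. If $|t'-t|\le2r$, then $b(t')^2\le2b(t)^2+Cr$. Using (10) and $M^2r\le1$, we get

$$
|E_\tau\varphi(t)|\le Cr^2\max_{|t'-t|\le2r}|\zeta''(t')|\le C\gamma r\big(b(t)^2+r\big)\le\gamma b(t)^4+C\gamma r^2 .
$$

Since $\chi\ge\gamma b^4$ and $\kappa\ge2r^2/9$, it follows that $\hat\chi\ge0$ for small $\gamma$.

Finally, we verify that $A^T(u-\hat u)=\theta-\theta^*$, using (8). At odd points,

$$
2(\hat\chi-\chi)=\kappa-\tfrac12E_\tau\varphi=\tfrac12r^2-\big(\tfrac12\tau^2+\kappa+\tfrac12E_\tau\varphi\big)=\theta-\theta^*.
$$

At even points with $0<t<1$,

$$
E_r\chi-E_\tau\hat\chi=-\big(\varphi+\tfrac14E_\tau^2\varphi\big)-\kappa+\tfrac14E_\tau^2\varphi=-\varphi-\kappa=\theta-\theta^*.
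$$

For $t\in\{0,1\}$, both sides equal $-\kappa/2$. Therefore $\theta^*-Y=A^T\hat u$, and (6) for the full problem shows that $\hat\theta=\theta^*$. The bounds on $Y$ and $Y-\hat\theta$ follow from (8), as $\gamma$ and $r_0$ are small.

*The distance between the two fits.* At even points with $0<t<1$, Taylor's formula and (10) give

$$
\theta-\hat\theta=(r^2-\tau^2)\zeta''(t)+O(r^2).
$$

Where $b^2\ge7/8$, we have $|\zeta''|\ge\gamma\pi^2M^2$, and so $|\theta-\hat\theta|\ge cr$. This set of $t$ consists of $M/2$ intervals, each of length at least $c/M$. Since $\tau\le M^{-2}$, the even grid points over these intervals make up a fixed fraction of $G_m$. Thus $|\theta-\hat\theta|_2\ge cr$.

Now take $r$ to be the largest odd multiple of $\tau$ below $c'\delta^{2/(d+4)}$, with $c'$ small. The assumed range of $\delta$ ensures that $3\tau\le r\le r_0$, and (11) completes the proof. ∎

**Remark 3.** Up to logarithms, the standard statistical rate of the bounded Lipschitz estimator, in root mean square, is $n^{-2/(d+4)}$ for $d\le4$ and $n^{-1/d}$ for $d\ge5$; see [7, 14]. Consider reduced solutions that satisfy the assumptions of Theorem 2 with a bounded moment. Their optimization error is at most of this order when $\varepsilon\lesssim n^{-1}$ for $d\le4$, and when $\varepsilon\lesssim n^{-1/2-2/d}$ for $d\ge5$. By Theorem 3, no tolerance of larger order guarantees this for all bounded responses.

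### 3.3 The role of the duality gap

Theorem 2 requires information about the objective value. A small relative KKT residual does not supply it.

**Proposition 2.** *Let $\mathcal D=\mathbb R^d$. Let $(\theta,\xi)$ be any feasible point of (P) with $\theta$ nonconstant, $\sum_i(\theta_i-Y_i)=0$ and $\sum_i(\theta_i-Y_i)X_i=0$. Then there are multipliers for which*

$$
R_{\rm KKT}\le\frac{|\theta-Y|_2}{\sqrt2\,n\operatorname{sd}(\theta)}.
$$

*Proof.* Take $v=0$ and $u_{ij}=(\theta_i-Y_i)/n$. The assumptions give $A^Tu=\theta-Y$ and $B^Tu=0$. Since $s\ge0$, we have $\|\min(s,u)\|\le\|u\|=|\theta-Y|_2$. Divide by $\|A\theta\|$. ∎

For example, when $n=10^5$, the ordinary linear regression fit passes the test $R_{\rm KKT}\le10^{-4}$ whenever it explains half a percent of the variance. The multiplier above has negative entries in general, and the algorithms of [8] do not generate such multipliers. Proposition 2 concerns the test as a certificate, and does not show that the solutions computed in [8] are inaccurate.

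## 4 Convergence rate of the proximal augmented Lagrangian method

Let $H$ be a symmetric positive semidefinite matrix with largest eigenvalue $\lambda$, and let $\sigma_1,\sigma_2,\ldots$ be positive. Starting from $z^0=0$ and $u^0=0$, consider the iteration

$$
\begin{aligned}
z^k&\in\underset{\theta\in\mathbb R^n,\ \xi\in\mathcal D^n}{\arg\min}\Big\{\tfrac12\|\theta-Y\|^2+\tfrac1{2\sigma_k}\|(u^{k-1}-\sigma_ks(z))_+\|^2+\tfrac1{2\sigma_k}\|z-z^{k-1}\|_H^2\Big\},\\
u^k&=(u^{k-1}-\sigma_ks(z^k))_+ ,
\end{aligned}\tag{12}
$$

where $\|z\|_H^2=\langle z,Hz\rangle$. For $\mathcal D=\mathbb R^d$ and block diagonal positive definite $H$, this is the `proxALM` of [8] with exact subproblems. For other sets $\mathcal D$, that method also dualizes the shape constraint; see Remark 4.

After $K$ steps, put

$$
T=\sum_{k=1}^K\sigma_k,\qquad S=nT,\qquad\bar z=(\bar\theta,\bar\xi)=\sum_{k=1}^K\frac{\sigma_k}Tz^k,\qquad\mathcal E=\sum_{k=1}^K\frac{\sigma_k}T|\theta^k-\hat\theta|_2^2 .
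$$

By convexity, $|\bar\theta-\hat\theta|_2^2\le\mathcal E$.

**Theorem 4.** *(1) Suppose that all $X_i$, all $Y_i$ and all elements of $\mathcal D$ have norm at most $R$, and that $nT\ge1$. Then, with $C$ depending only on $d$ and $R$,*

$$
\mathcal E\le C\min\{(nT)^{-2/(d+2)},\,T^{-1}\}+C\lambda/T .
$$

*(2) Let the design be $G_m$, and let $\mathcal D\supset[0,1]^d$. Suppose that*

$$
C/n\le T\le c\,n^{2/d},\qquad\lambda/T\le c\,(nT)^{-2/(d+2)}.
$$

*Then there are responses with $|Y_i|\le C$ such that, for every $K$ and every penalty schedule with sum $T$,*

$$
|\bar\theta-\hat\theta|_2^2\ge c\,(nT)^{-2/(d+2)}.
$$

The two bounds match under the assumptions of (2), for instance when $\mathcal D=[0,1]^d$. In this range, splitting the total penalty over many iterations does not improve the worst-case order of the averaged error.

### 4.1 Proof of the upper bound

We use a standard telescoping estimate for the proximal method of multipliers [12], and include its proof.

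**Lemma 2.** *We have $\varepsilon(\bar z)\le\|u^K\|/S$. Moreover, for every $z=(\theta,\xi)$ with $\xi\in\mathcal D^n$,*

$$
\sum_{k=1}^K\frac{\sigma_k}TF(\theta^k)+\frac{\|u^K\|^2}{2S}\le F(\theta)+\varepsilon(z)\max_{k\le K}\|u^k\|+\frac{\lambda\|z\|^2}{2S}.\tag{13}
$$

*Proof.* Summing $u^k\ge u^{k-1}-\sigma_ks(z^k)$ gives $u^K\ge-Ts(\bar z)$, which proves the first claim. The optimality condition in (12) and convexity of $F$ give

$$
\sigma_k\big[nF(\theta^k)-\langle u^k,s(z^k)\rangle\big]\le\sigma_k\big[nF(\theta)-\langle u^k,s(z)\rangle\big]+\tfrac12\|z-z^{k-1}\|_H^2-\tfrac12\|z-z^k\|_H^2 .
$$

On the left, $-\sigma_k\langle u^k,s(z^k)\rangle=\langle u^k,u^k-u^{k-1}\rangle\ge\frac12\|u^k\|^2-\frac12\|u^{k-1}\|^2$. On the right, $-\langle u^k,s(z)\rangle\le n\varepsilon(z)\|u^k\|$. Sum over $k$ and divide by $S$. ∎

*Proof of Theorem 4(1).* Let $\hat z$ solve (P). The vector $\hat\theta$ has the same mean as $Y$, and its entries differ by at most $2R^2$. Hence $|Y_i-\hat\theta_i|\le C$ and $\|\hat z\|^2\le Cn$. Since $F$ is quadratic,

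$$
\sum_k\frac{\sigma_k}TF(\theta^k)-F(\bar\theta)=\tfrac12\big(\mathcal E-|\bar\theta-\hat\theta|_2^2\big).
$$

Put $y=\|u^K\|/S$. Combining this identity with (7) at $\bar\theta$ and (13) at $\hat z$ gives

$$
\tfrac12\mathcal E\le C\operatorname{dist}_1(\bar\theta,\Theta)-\tfrac12Sy^2+C\lambda/T .
$$

We have $\bar\xi\in\mathcal D^n$ and $\varepsilon(\bar z)\le y$. By (3) after rescaling, and by (1), the distance above is at most

$$
\min\{C(y^{4/(d+4)}+y),\ \sqrt n\,y\}.
$$

Now maximize over $y\ge0$. The first estimate gives $C(S^{-2/(d+2)}+S^{-1})$, and the second gives $Cn/S=C/T$. As $S\ge1$, the claim follows. ∎

### 4.2 Proof of the lower bound

We take the estimator to be a piecewise affine interpolant of a quadratic. Kur, Gao, Guntuboyina and Sen [7] used such functions to prove that convex least squares is statistically suboptimal. Here the responses are deterministic, and we bound the distance from the iterates to the estimator itself.

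Let $h$ be the reciprocal of a sufficiently large integer, and suppose that $\tau\le h^2$. Let $f(x)=\sum_lf_1(x_l)$, where $f_1$ interpolates $t^2/2$ linearly at the multiples of $h$. Then $f$ is convex, is affine on each cube of the $h$-grid, and satisfies $0\le f-q\le dh^2/8$.

Fix a smooth $1$-periodic function $\beta$ with values in $[0,1]$, equal to one on $[\frac13,\frac23]$ and to zero on $[-\frac14,\frac14]$. Let $\chi(x)=\prod_l\beta(x_l/h)$ on $[0,1]^d$, and let $\chi=0$ elsewhere. This function is smooth, with second derivatives bounded by $Ch^{-2}$. Define

$$
\hat u=u[\chi,\tau e_1],\qquad Y=f-A^T\hat u\quad\text{on }G_m .
$$

The constraints in the support of $\hat u$ are tight for $f$. By (6), $\hat\theta=f$ on $G_m$. Let $\hat z$ be a corresponding solution with slopes in $[0,1]^d$ that are subgradients of $f$.

**Lemma 3.** *For these data the following statements hold.*

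*(1) If $\tau\le r\le h/4$, then for every $z=(\theta,\xi)$, with $e=|\theta-\hat\theta|_2$,*

$$
F(\theta)-F(\hat\theta)\ge\tfrac12e^2-Cr^{-d/2}\varepsilon(z)-Cr^2h^{-2}e.\tag{14}
$$

*(2) There is $\tilde z=(\tilde\theta,\tilde\xi)$ with $\tilde\xi\in\mathcal D^n$ and $\|\tilde z\|^2\le Cn$ such that*

$$
F(\tilde\theta)\le F(\hat\theta)-3h^4,\qquad\varepsilon(\tilde z)\le C_1h^{d+4},
$$

*where $C_1$ depends only on $d$.*

*Proof.* We start from the identity

$$
F(\theta)-F(\hat\theta)=\tfrac12e^2+\tfrac1n\langle A^T\hat u,\theta-\hat\theta\rangle=\tfrac12e^2+\tfrac1n\langle\hat u,s(z)\rangle.\tag{15}
$$

(1) Let $u'$ be the average of $u[\chi,y]$ over the odd $y\in\tau\mathbb Z^d$ with $\|y\|_\infty\le r$. The number $J$ of these vectors is at least $cnr^d$. Each column of $u'$ has at most $J$ nonzero entries, and each entry is at most $2/J$. Thus $\|u'\|\le Cr^{-d/2}$.

If $\chi(x)>0$, the points $x$ and $x\pm y$ lie in one cube of the $h$-grid. Hence $\langle A^Tu',\hat\theta\rangle=0$. Since also $B^Tu'=0$,

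$$
\langle A^Tu',\theta-\hat\theta\rangle=\langle u',s(z)\rangle\ge-n\|u'\|\,\varepsilon(z).
$$

By (8), the vector $A^T(\hat u-u')$ vanishes at odd points. At even points it is an average of differences of two centered second differences of $\chi$, with steps of length at most $\sqrt d\,r$. Its entries are therefore at most $Cr^2h^{-2}$ in absolute value. Substitution into (15) gives (14).

(2) Take $\tilde\xi_i=X_i$ and $\tilde\theta=q+a\mathbf 1_{\rm odd}$, where $\tau^2\le a\le h^2$. Every constraint in the support of $\hat u$ has slack $\tau^2/2-a\le-a/2$. At least a fraction $c_0=c_0(d)\in(0,1)$ of the grid points are odd and have $\chi=1$. By (15),

$$
F(\tilde\theta)-F(\hat\theta)\le d^2h^4-c_0a .
$$

Choose $a=(d^2+3)h^4/c_0$, which is admissible for small $h$. The bound on $\varepsilon(\tilde z)$ is (9) with $r=\sqrt{2a}$. ∎

*Proof of Theorem 4(2).* Let $h$ be the largest reciprocal of a positive integer with $h^{2d+4}S\le c_1$, where $c_1$ is chosen below. For $S\ge c_1$,

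$$
2^{-2d-4}c_1\le h^{2d+4}S\le c_1 .\tag{16}
$$

The constants in the hypotheses of the theorem are chosen last. The condition $S\ge C$ then makes $h$ as small as required, and $T\le cn^{2/d}$ gives $\tau\le h^2$. Put $P=\lambda\max\{\|\hat z\|^2,\|\tilde z\|^2\}$. By the hypothesis on $\lambda$, we can make $Ph^{2d}$ and $P/(Sh^4)$ as small as required.

*The multipliers stay small.* Fix $k\le K$. Let $S_k=n\sum_{l\le k}\sigma_l$, and let $\bar\theta_k$ be the weighted average of the first $k$ iterates. Apply (14) with $r=\Gamma h^2$, where $\Gamma\ge1$, and minimize over $e$. Together with the first claim of Lemma 2, this gives

$$
F(\bar\theta_k)-F(\hat\theta)\ge-C\Gamma^{-d/2}h^{-d}\frac{\|u^k\|}{S_k}-C\Gamma^4h^4 .
$$

On the other hand, (13) at $\hat z$ and convexity give

$$
F(\bar\theta_k)-F(\hat\theta)\le\frac{P-\|u^k\|^2}{2S_k}.
$$

Solving the resulting quadratic inequality and using $S_k\le S$, we obtain

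$$
h^d\|u^k\|\le C\big(\Gamma^{-d/2}+\Gamma^2\sqrt{c_1}+h^d\sqrt P\big).
$$

Choose $\Gamma$ large, then $c_1$ small, and then $Ph^{2d}$ small. We conclude that $\|u^k\|\le h^{-d}/C_1$ for all $k\le K$.

*The objective falls below its optimal value.* Apply (13) at $\tilde z$. By Lemma 3(2), and since $P/(2S)\le h^4$,

$$
F(\bar\theta)\le F(\hat\theta)-3h^4+h^4+h^4=F(\hat\theta)-h^4 .
$$

At the same time, Lemma 2 and (16) give $\varepsilon(\bar z)\le C_2h^{d+4}$, with $C_2$ depending only on $d$.

*This forces a large error.* Apply (14) to $\bar z$ with $r=\Gamma'h^2$. Choose the constant $\Gamma'\ge1$ so large that the term containing $\varepsilon(\bar z)$ is at most $h^4/2$ in absolute value. Then

$$
-h^4\ge-\tfrac12h^4-C(\Gamma')^2h^2\,|\bar\theta-\hat\theta|_2 .
$$

Thus $|\bar\theta-\hat\theta|_2\ge ch^2\ge cS^{-1/(d+2)}$. The responses depend on the schedule only through $T$. ∎

**Remark 4.** The lower bound also holds for Algorithm 1 of [8], with exact subproblems and all variables initially zero. That algorithm carries a multiplier $v^k=v^{k-1}-\sigma_k(\xi^k-y^k)$, where $y^k\in\mathcal D^n$ and $-v^k$ is normal to $\mathcal D^n$ at $y^k$. In the proof of Lemma 2, the left side acquires the term

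$$
-\sigma_k\langle v^k,\xi^k-\xi\rangle\ge\langle v^k,v^k-v^{k-1}\rangle .
$$

These terms have a nonnegative sum, so Lemma 2 remains valid. The proof of Theorem 4(2) does not otherwise use $\xi^k\in\mathcal D^n$.

In particular, fix a constant penalty $\sigma$, and let the proximal matrices have norm below a small constant depending on $d$. Taking $T$ of order $n^{2/d}$ gives $|\bar\theta-\hat\theta|_2\ge c(\sigma K)^{-1/2}$. Consequently, no bound $|\theta^k-\hat\theta|_2=o(k^{-1/2})$ holds uniformly over regular grids with bounded responses. The linear rate in [8] therefore cannot be made independent of the sample size in this setting.

## 5 Conclusion and future work

Under the boundedness assumptions above, the root mean square violation controls the distance to feasibility with exponent $4/(d+4)$. For solutions of reduced problems, it controls the distance to the estimator with exponent $2/(d+4)$. Both bounds are uniform in the design and the sample size, and both exponents are optimal. The first bound also gives the worst-case rate of the averaged augmented Lagrangian iterates in the range of Theorem 4.

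The lower bounds for the estimator use specially chosen responses, and Theorem 3 also uses a specially chosen constraint set. We do not know whether the exponent $2/(d+4)$ persists under independent noise and the random initial constraint sets of [8]. Sharp rates for each individual iterate, for inexact subproblems and for larger proximal terms also remain open.
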